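# Lipschitz Equations That Defeat Every Monotone Line Search in the Inexact Newton Method with a Fixed Forcing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton method is usually globalized by a line search on the Euclidean norm of the residual, with forcing terms bounded by a constant $\eta<1$ before damping. We show that, for Lipschitz equations, this can fail for all step lengths and all inexact directions at once. For each $\eta<1$ and each even $n\ge4$, we construct a Lipschitz mapping on $R^n$ which has uniformly nonsingular generalized Jacobians and is semismooth at its only zero. A certain neighborhood of the zero, which can be made arbitrarily small, is never entered from outside by damped steps with nonincreasing residual. The iteration matrices may be classical Jacobians or any elements of the weak Jacobian. For $n\ge3$, a strongly monotone mapping traps all such sequences from an open set of starting points. Finally, let $L$ be the Lipschitz constant, and let $C$ bound the inverses of the generalized Jacobians. A convergent sequence exists from every point of differentiability if $LC\sqrt{1-\eta^2}<1$; for $n\ge3$, it need not exist once this product exceeds an absolute constant.

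**Key Words.** Nonsmooth equations, weak Jacobians, inexact Newton methods, line searches, forcing terms, global convergence.

## 1. Introduction

This paper is concerned with the system

$$F(x)=0, \tag{1}$$

in which $F:R^n\to R^n$ is Lipschitz but need not be differentiable.

Newton's method and its inexact versions are well understood near a solution at which $F$ is semismooth and the generalized Jacobian is nonsingular; see Refs. 1–3. Xu and Glover (Ref. 4) observed that one can work with classical Jacobians $JF(x)$ throughout, since an arbitrarily small perturbation of a step leads to a point of differentiability. For remote starting points, they adapted the global method of Eisenstat and Walker (Ref. 5). Given $t\in(0,1)$, their Algorithm 5.2 asks for $\eta_k\in[0,1)$ and a step $s^k$ such that $F$ is differentiable at $x^{k+1}=x^k+s^k$ and

$$\|F(x^k)+JF(x^k)s^k\|\le\eta_k\|F(x^k)\|, \tag{2a}$$

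$$\|F(x^{k+1})\|\le[1-t(1-\eta_k)]\|F(x^k)\|. \tag{2b}$$

They proved that $F(x^k)\to0$ if $\sum(1-\eta_k)$ diverges, and they left open how such steps should be found.

For a continuously differentiable mapping, the answer is classical. One fixes $\eta<1$, computes a direction whose relative linear residual is at most $\eta$, and shortens it until (2) holds. Whatever $\eta$ is, every limit point with a nonsingular Jacobian is then a solution (Ref. 5). One may hope that a sufficiently good line search, helped by random perturbations, does the same for Lipschitz mappings.

Several failures of Newton-type methods are known. Kummer (Ref. 6) gave an increasing Lipschitz function of one variable on which the full-step iteration cycles; there, a suitable step length reaches the solution at once. Byrd, Marazzi, and Nocedal (Ref. 7) studied line-search iterations attracted by nonstationary points with singular Jacobians. Wächter and Biegler (Ref. 8) defeated a whole class of interior-point methods, through the interaction of the steps with the bound constraints. Particular line searches fail in the examples of Jarre and Toint (Ref. 9) and, for the gradient method, in those of Asl and Overton (Ref. 10). Dussault, Frappier, and Gilbert (Ref. 11) bounded from below the iteration count of a particular line search for complementarity problems. The difficulty of obtaining descent at kinks also motivated the path search of Ralph (Ref. 12). To our knowledge, no earlier example excludes all step lengths and all inexact directions for an unconstrained system with uniformly nonsingular generalized Jacobians.

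Our purpose is to give such examples. Fix $\eta<1$, and consider sequences of damped inexact Newton steps along which $\|F\|$ does not increase. We prove the following results.

(i) For $n\ge3$, there is a strongly monotone Lipschitz mapping for which all such sequences from an open set stay away from the solution. For piecewise affine mappings with fixed conditioning, all of them can be delayed arbitrarily long.

(ii) For even $n\ge4$, there is a mapping with uniformly nonsingular generalized Jacobians for which the failure occurs from every starting point outside an arbitrarily small neighborhood of the solution.

(iii) For $n\ge3$, the critical size of $1-\eta$ for the existence of convergent sequences is of order $(LC)^{-2}$, with $L$ and $C$ as in the abstract.

In (i) and (ii), the infinite traps are bounded by a surface which the continuous Newton path crosses but no discrete step can cross. The Jacobian oscillates on finer and finer scales near this surface. Every admissible step then either moves away from the surface, or increases the residual if it is long enough to reach it. The oscillations are rank-one laminates, a standard device in the calculus of variations (Ref. 13).

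Section 2 defines the mappings and the steps under study. Sections 3, 4, and 5 establish (i), (ii), and (iii), respectively. Section 6 draws the consequences for implementations.

## 2. Regular Mappings and Damped Steps

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Subscripts on vectors denote coordinates, and superscripts number the terms of a sequence. Let $D_F$ be the set where $F$ is differentiable. The weak Jacobian $WF(x)$ consists of all limits of $JF(x^j)$ with $x^j\in D_F$ and $x^j\to x$; it contains $JF(x)$ when $x\in D_F$. Its convex hull is the Clarke generalized Jacobian $\partial F(x)$. This set is upper semicontinuous in $x$, and

$$F(y)-F(x)\in\operatorname{conv}\{\partial F([x,y])\}(y-x); \tag{3}$$

see Propositions 2.6.2 and 2.6.5 of Ref. 14. Throughout, $\eta\in[0,1)$ and

$$\gamma=\sqrt{1-\eta^2}.$$

**Definition 2.1.** $F$ is called $(L,C)$-regular if it is Lipschitz on $R^n$ with constant $L$ and, for every $x$, each $V\in\partial F(x)$ is nonsingular with $\|V^{-1}\|\le C$.

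Such a mapping is a homeomorphism of $R^n$ (Ref. 15). Thus, (1) has exactly one solution, and the Newton path $F^{-1}(\tau F(x^0))$, $0\le\tau\le1$, joins it to any starting point. The merit function $\|F\|^2$ has no other Clarke stationary point.

**Definition 2.2.** An $\eta$-step leads from $x$ to $x+\alpha d$, where $\alpha$ is any real number and, for some $V\in WF(x)$,

$$\|F(x)+Vd\|\le\eta\|F(x)\|,\qquad \|F(x+\alpha d)\|\le\|F(x)\|.$$

An $\eta$-sequence is a finite or infinite sequence whose consecutive terms are joined by $\eta$-steps.

The choices of $V$, $d$, $\alpha$ are otherwise unrestricted. They may be random, or may use complete knowledge of $F$. An invertible linear change of the variables carries $\eta$-sequences to $\eta$-sequences.

**Remark 2.1.** For regular $F$ and $\eta>0$, the method never breaks down. Let $x\in D_F$ with $F(x)\ne0$, and let $d$ be the Newton direction. For small $\alpha>0$, the step $\alpha d$ satisfies (2) strictly with $\eta_k=1-\alpha(1-\eta)$. A small perturbation of $d$ gives an $\eta$-step which satisfies (2) and ends in $D_F$.

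**Lemma 2.1.** If $s=\alpha d$ is an $\eta$-step from $x$ with matrix $V$, then

$$|F(x)^TVs|\ge\gamma\|F(x)\|\,\|Vs\|. \tag{4}$$

**Proof.** Squaring the first inequality of Definition 2.2 gives

$$-2F(x)^TVd\ge\gamma^2\|F(x)\|^2+\|Vd\|^2\ge2\gamma\|F(x)\|\,\|Vd\|.$$

Now multiply by $|\alpha|$. □

We also record two standard facts.

**Lemma 2.2.** Let $F$ be locally Lipschitz.

(a) If $JF$ belongs almost everywhere to a compact convex set $\mathcal V$, then $\partial F(x)\subset\mathcal V$ for all $x$.

(b) Suppose that, at each point near $x$, $F$ agrees with one of finitely many affine mappings. Then each $V\in WF(x)$ is the linear part of one of these mappings which agrees with $F$ at $x$. The same holds for scalar functions.

**Proof.** (a) For $y\in D_F$, the divergence theorem shows that the mean of $JF$ over a small ball about $y$ tends to $JF(y)$. Hence, $JF(y)\in\mathcal V$.

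(b) After shrinking the neighborhood, we may discard the mappings which differ from $F$ at $x$. Let $y\in D_F$ lie in this neighborhood. For every $d$, one of the remaining linear parts $A$ satisfies $Ad=JF(y)d$. Since $R^n$ is not a finite union of proper subspaces, $JF(y)$ equals one of them. □

## 3. Strongly Monotone Example

We begin with an explicit construction, which also gives the constant needed in Section 5.

**Theorem 3.1.** Let $n\ge3$ and $\eta\in[0,1)$. There exist a $(50,420/\gamma)$-regular mapping $F$ and a nonempty open set $U$ with the following properties:

(a) $F$ is piecewise affine near its only zero;

(b) every $\eta$-sequence starting in $U$ remains in $U$, and $\|F\|>1$ on $U$;

(c) $F$ becomes strongly monotone when its first variable is multiplied by a suitable positive constant.

By the invariance noted above, the strongly monotone mapping in (c) also has properties (a) and (b).

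We need two lemmas. Put $\beta=\gamma/3$. Let $\sigma$ be a function of $x_1$ and $x_3$ only, such that

$$|\sigma(x)-\sigma(y)|\le40|x_1-y_1|+\tfrac18|x_3-y_3|. \tag{5}$$

Define

$$\begin{aligned}
F_1(x)&=1+\beta x_1,\\
F_2(x)&=x_2-\sigma(x),\\
F_3(x)&=\beta-x_1+x_3+\tfrac12|x_2|+\tfrac12|x_2-\sigma(x)|,\\
F_j(x)&=x_j,\qquad j\ge4,
\end{aligned} \tag{6}$$

and set

$$b=(1,0,\beta,0,\dots,0)^T,\qquad U=\{x:\ x_3>0,\ \|F(x)\|^2<\|b\|^2+(\beta/32)^2\}.$$

A prime on a vector will indicate that its first coordinate is deleted.

**Lemma 3.1.** The mapping (6) is $(50,420/\gamma)$-regular. For $\theta=\beta/2000$, the mapping $x\mapsto F(\theta x_1,x_2,\dots,x_n)$ is strongly monotone.

**Proof.** At almost every $x$, the vector $v=JF(x)s$ is given by $v_j=s_j$ for $j\ge4$ and

$$v_1=\beta s_1,\qquad v_2=s_2-\sigma_1s_1-\sigma_3s_3,\qquad v_3=-s_1+s_3+\tfrac12\epsilon s_2+\tfrac12\tilde\epsilon v_2, \tag{7}$$

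where $|\sigma_1|\le40$, $|\sigma_3|\le1/8$, and $\epsilon,\tilde\epsilon\in\{-1,1\}$. Thus, $v'=s_1c+Bs'$ with $\|c\|\le(40^2+21^2)^{1/2}<46$. The matrix $B$ is the sum of the identity, a matrix with one off-diagonal entry of modulus at most 1, and a matrix of norm at most $1/6$. Therefore, $JF(x)$ lies in the compact convex set

$$\mathcal V=\left\{\begin{pmatrix}\beta&0\\c&B\end{pmatrix}:\ \|c\|\le46,\ \|B\|\le3,\ y^TBy\ge\tfrac13\|y\|^2\ \text{for all }y\right\}.$$

By Lemma 2.2, $\partial F(x)\subset\mathcal V$ everywhere. Each $V\in\mathcal V$ has norm at most 50. If $Vs=v$, then

$$|s_1|\le\|v\|/\beta,\qquad\|s'\|\le3(\|v\|+46|s_1|),$$

so that $\|s\|\le140\|v\|/\beta=420\|v\|/\gamma$. Finally,

$$s^TV\operatorname{diag}(\theta,1,\dots,1)s\ge\theta\beta s_1^2-46\theta|s_1|\,\|s'\|+\tfrac13\|s'\|^2.$$

The right side is positive definite in $(|s_1|,\|s'\|)$, because $46^2\theta<4\beta/3$. Strong monotonicity follows from (3). □

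**Lemma 3.2.** Every $x\in U$ satisfies $\|F(x)\|>1$ and $\|F(x)-b\|<\beta/32$. Suppose in addition that, near $x$, $\sigma$ is piecewise affine, each of its finitely many pieces having $|\sigma_1|=40$ and $|\sigma_3|\le1/8$. Then every $\eta$-step from $x$ to a point $z$ satisfies

$$x_3-z_3\le2(|\sigma(x)|+|\sigma(z)|). \tag{8}$$

**Proof.** Put

$$\ell(y)=y_3+\tfrac12|y_2|+\tfrac12|y_2-\sigma(y)|.$$

Then $b^T(F(y)-b)=\beta\ell(y)$, and hence

$$\|F(y)\|^2=\|b\|^2+2\beta\ell(y)+\|F(y)-b\|^2.$$

Since $\ell(x)>0$, the first two assertions follow. In particular, $\|F(x)'\|\le2\beta$.

Let $s=z-x$, and let $v=Vs$, where $V$ is the matrix of the step. By Lemma 2.2(b), $v$ has the form (7) with $|\sigma_1|=40$ and $\epsilon x_2=|x_2|$. By (4),

$$3\beta\|F(x)\|\,\|v'\|\le|F(x)^Tv|\le\beta\|F(x)\|\,|s_1|+2\beta\|v'\|.$$

As $\|F(x)\|>1$, this gives $\|v'\|\le|s_1|$. The third equation of (7) now yields

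$$|\epsilon s_2+2s_3|\le5|s_1|,$$

and the second yields

$$40|s_1|\le|v_2|+|s_2|+\tfrac18|s_3|\le6|s_1|+\tfrac{17}8|s_3|.$$

Thus, $|s_1|\le|s_3|/16$.

We may assume that $\tau=-s_3$ is positive. Then

$$\tfrac{27}{16}\tau\le\epsilon s_2\le\tfrac{37}{16}\tau.$$

Write $\Sigma=|\sigma(x)|+|\sigma(z)|$ and $\Delta=F(z)-F(x)$. Since $|z_2|\ge|x_2|+\epsilon s_2$, we have

$$\ell(z)-\ell(x)\ge-\tau+\epsilon s_2-\tfrac12\Sigma\ge\tfrac{11}{16}\tau-\tfrac12\Sigma.$$

By (5) and (6), $|\Delta_2|\le5\tau$ and $|\Delta_3|\le5\tau$. The other coordinates of $\Delta$ together have norm at most $\tau/8$. Hence, $\|\Delta\|\le8\tau$.

The condition $\|F(z)\|\le\|F(x)\|$ implies $F(x)^T\Delta\le0$. Consequently,

$$0\ge b^T\Delta-\tfrac{\beta}{32}\|\Delta\|\ge\beta\left(\tfrac7{16}\tau-\tfrac12\Sigma\right),$$

which proves (8). □

**Proof of Theorem 3.1.** For $u\in R$ and $w\ge0$, let

$$\omega(u,w)=\inf_{j,l\in\mathbb Z}\{|u-j2^{-l}|+|w-2^{-l}|\}.$$

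This function is Lipschitz with constant 1 in each variable, and $\omega(u,0)=0$. Choosing $l$ with $2^{-l}\le w<2^{1-l}$ shows that $\omega(u,w)\le3w/4$. Near a point with $w>0$, only finitely many pairs $(j,l)$ can give so small a value. There, $\omega$ is piecewise affine with gradients $(\pm1,\pm1)$.

Use (6) with

$$\sigma(x)=\tfrac18\,\omega(320x_1,\max\{x_3,0\}).$$

Lemma 3.1 gives regularity and (c). The zero of $F$ is

$$(-1/\beta,\ 0,\ -\beta-1/\beta,\ 0,\dots,0)^T,$$

and $\sigma$ vanishes near it. This proves (a). Since $F(0)=b$, the set $U$ is nonempty.

Suppose that an $\eta$-step leads from $x\in U$ to a point $z$ with $z_3\le0$. Then $\sigma(z)=0$, and (8) gives

$$x_3\le2\sigma(x)\le x_3/4,$$

which is impossible. Thus, $z_3>0$. Since also $\|F(z)\|\le\|F(x)\|$, we have $z\in U$. This proves (b). □

The mapping just constructed is locally piecewise affine off the hyperplane $x_3=0$, but it is not semismooth on that hyperplane. With finitely many pieces, the same estimate gives a lower bound on the number of iterations.

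**Theorem 3.2.** Let $n\ge3$, $\eta\in[0,1)$, and let $N$ be a positive integer. There exist a $(50,420/\gamma)$-regular piecewise affine mapping $F$ with $O(N)$ pieces and a point $x^0$ with $\|F(x^0)\|<2$, such that every $\eta$-sequence from $x^0$ satisfies

$$\|F(x^k)\|>1,\qquad\text{for all }k\le10^{-6}\gamma N.$$

**Proof.** Use (6), with $\sigma(x)=40\operatorname{dist}(x_1,N^{-1}\mathbb Z)$ for $|x_1|\le1$ and $\sigma(x)=0$ otherwise. Then $|\sigma|\le20/N$. On $U$, we have $|x_1|<1/32$, so Lemma 3.2 applies. Each $\eta$-step from $U$ therefore lowers the third coordinate by at most $80/N$. The point $x^0=(0,0,\beta/3000,0,\dots,0)^T$ lies in $U$. Hence, $x^k\in U$ as long as $80k/N<\beta/3000$. □

**Remark 3.1.** For $N=2^l$, this $\sigma$ can be evaluated by $O(l)$ successive reflections. The bound is then exponential in the length of the program for $F$, while the dimension and the conditioning stay fixed.

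## 4. Failure from Every Remote Starting Point

We now close the barrier around the solution.

**Theorem 4.1.** Let $n\ge4$ be even, and let $\eta\in[0,1)$. There are constants $L$ and $C$ such that, for every $r>0$, there exist an $(L,C)$-regular mapping $F$ and a compact convex neighborhood $Q\subset\{\|x\|\le r\}$ of the origin with the following properties:

(a) $F(0)=0$, $F$ is semismooth at 0, and one full Newton step from any interior point of $Q$ gives the solution;

(b) every $\eta$-sequence starting outside $Q$ remains outside $Q$, and $\|F\|$ is bounded away from zero there.

The oscillations will be supplied by the next lemma.

**Lemma 4.1.** Let $\Omega$ be a proper open subset of $R^n$. Let $\nu:\Omega\to R^n$ be Lipschitz, let $\rho:\Omega\to(0,\infty)$ be continuous, and let $\epsilon>0$. There is a continuous, locally piecewise affine function $\sigma$ on $\Omega$ such that $0\le\sigma\le\rho$ and, wherever $\sigma$ is differentiable,

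$$\min\{\|\nabla\sigma(x)-\nu(x)\|,\ \|\nabla\sigma(x)+\nu(x)\|\}\le\epsilon.$$

**Proof.** Put $\mu=\epsilon/(2\sqrt n)$. After decreasing $\rho$, we may assume that $\|c-x\|\le\rho(x)/\mu$ implies

$$\|c-x\|\le\tfrac12\operatorname{dist}(x,\Omega^c),\qquad\|\nu(c)-\nu(x)\|\le\epsilon/2. \tag{9}$$

For $c\in\Omega$, define

$$f_c(x)=|\nu(c)^T(x-c)|+\mu\|x-c\|_1.$$

The open set $\{x\in\Omega:f_c(x)<\rho(x)\}$ contains $c$. Write $\Omega$ as a locally finite union of compact sets, and cover each compact set by finitely many of these open sets with centers in it. The centers form a set $T$ having only finitely many points in any compact subset of $\Omega$.

Let $\sigma=\inf_{c\in T}f_c$. Then $0\le\sigma<\rho$. If $f_c(x)<\rho(x)$, then (9) holds. Hence, $\sigma$ is locally the minimum of finitely many $f_c$; near a given $x$, only those with $f_c(x)=\sigma(x)$ are needed. Every affine piece of $f_c$ has its gradient within $\epsilon/2$ of $\nu(c)$ or $-\nu(c)$. The conclusion follows from (9) and Lemma 2.2(b). □

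**Proof of Theorem 4.1.** Replacing $F(x)$ by $aF(x/a)$, with $a>0$, preserves $L$ and $C$ and rescales the $\eta$-sequences. It therefore suffices to construct one pair $F$, $Q$.

Identify $R^n$ with $\mathbb C^m$, $m\ge2$, equipped with the real inner product $\langle\cdot,\cdot\rangle$. In this proof, $x_j$ denotes a complex coordinate, and $up^T$ denotes the real-linear mapping $s\mapsto\langle p,s\rangle u$.

*Step 1. A homogeneous mapping.* Put $\beta=\gamma/4$. For $\delta\in(0,1]$, define the norms

$$q(x)=\max_j|x_j|,\qquad\phi(x)=\|x\|+\delta\Big(q(x)+\sum_j|x_j|\Big),$$

and let $Q=\{q\le1\}$. Let $D$ be the set where all coordinates are nonzero and exactly one has maximal modulus. Both norms are smooth on $D$. Off $D$, the norm $\phi$ is not differentiable, because one of its convex summands is not.

For $x\ne0$, set

$$h(x)=\beta^{-1}\log(\phi(x)/\|x\|),\qquad\lambda(x)=\exp[(\beta+i)h(x)],\qquad G(x)=\lambda(x)x,$$

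and let $G(0)=0$. Then $|\lambda|\ge1$ and $\|G\|=\phi$. In particular, $G$ is not differentiable at any nonzero point outside $D$.

For $x\ne0$, put

$$e=x/\|x\|,\qquad u=(\beta+i)e,\qquad\nu=(1-\beta i)e,$$

and let $H(x)$ be the orthogonal complement of $\{e,ie\}$. Then $u$ and $\nu$ are orthogonal to $H(x)$, and

$$\langle\nu,u\rangle=0,\qquad\langle e,u\rangle=\beta.$$

For $x\in D$, put

$$p=\|x\|\nabla h(x),\qquad g=\|x\|\nabla\log(\phi/q)(x).$$

Both vectors lie in $H(x)$, since $h$ and $\phi/q$ are invariant under multiplication by nonzero complex numbers. Differentiation gives

$$JG(x)=\lambda(I+up^T), \tag{10}$$

$$\nabla\phi=\frac{\phi}{\|x\|}(e+\beta p),\qquad\nabla q=\frac q{\|x\|}(e+\beta p-g). \tag{11}$$

As $\delta\to0$, we have $\lambda\to1$ and $p\to0$ uniformly. Fix $\delta$ so small that

$$|\lambda|\le2,\qquad\|p\|\le1,\qquad\|JG-I\|\le1/2\qquad\text{on }D.$$

Then $G-I$ is Lipschitz with constant $1/2$.

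Increasing the modulus of a nonmaximal coordinate at unit speed leaves $q$ fixed and increases $\phi$ at a rate of at least $\delta$. Together with (11), this shows that, for some constant $g_0$,

$$\delta/2\le\|g\|\le g_0\qquad\text{on }D. \tag{12}$$

*Step 2. The perturbation.* Let

$$z=\frac g{\|g\|}+\frac\delta{4\beta}u,\qquad a=\frac{16}{\beta\delta},\qquad c=\frac{3\delta}{32g_0}.$$

The field $z$ is smooth and bounded on $D$, and

$$\langle\nu,z\rangle=0,\qquad\langle e,z\rangle=\delta/4,\qquad\langle g,z\rangle=\|g\|. \tag{13}$$

For $x\ne0$, let $\mathcal M(x)$ consist of the matrices $I+u\tilde p^T+\zeta\nu^T$ with

$$\tilde p\in H(x),\qquad\|\tilde p\|\le1,\qquad\zeta\perp\nu,\qquad\|\zeta\|\le a\sup_D\|z\|.$$

These sets are convex and uniformly bounded, and $x\mapsto\mathcal M(x)$ has a closed graph on $\{x\ne0\}$. For $M\in\mathcal M(x)$, the matrix $M-I$ maps $R^n$ into $\nu^\perp$, maps $\nu^\perp$ into the real span of $u$, and annihilates $u$. Thus, $(M-I)^3=0$. Hence, there is a constant $K\ge1$ with $\|M^{-1}\|\le K$ for all these matrices.

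Choose $\epsilon>0$ such that

$$\epsilon K\le\gamma/10,\qquad\epsilon\sqrt m<c. \tag{14}$$

Let $\Omega=D\setminus Q$ and $Z=a\lambda z$. The field $\nu$ is Lipschitz on $\Omega$, since $\|x\|>1$ there. Apply Lemma 4.1 with the tolerance $\epsilon/(2\sup\|Z\|)$ and with

$$\rho=\frac{\epsilon\min\{1,\operatorname{dist}(\cdot,\Omega^c)^2\}}{2(\|Z\|+\|JZ\|)}.$$

Define $P=\sigma Z$ on $\Omega$ and $P=0$ elsewhere, and set

$$F=G+P.$$

Then

$$\|P(x)\|\le\epsilon\min\{1,\operatorname{dist}(x,\Omega^c)^2\}. \tag{15}$$

Since $Z$ is smooth and does not vanish, $F$ is differentiable at $x\in\Omega$ exactly when $\sigma$ is. At such a point, $JP=Z\nabla\sigma^T+\sigma JZ$. By (10), for one of the two signs,

$$JF(x)=\lambda(I+up^T\pm az\nu^T)+E,\qquad\|E\|\le\epsilon. \tag{16}$$

By (15), $P$ has derivative zero at every point outside $\Omega$. Consequently, every nonzero point of $D_F$ lies in $D$, and $JF=JG$ on $D\setminus\Omega$.

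*Step 3. Regularity and part (a).* The mapping $P$ is locally Lipschitz on $\Omega$ with bounded derivative. On a segment which meets $\Omega^c$, (15) bounds $P$ at each endpoint by $\epsilon$ times the length of the segment. Hence, $P$ and $F$ are Lipschitz on $R^n$.

For $x\ne0$, Step 2 and the convexity of $\mathcal M(x)$ give

$$\partial F(x)\subset\{\lambda(x)M+E:\ M\in\mathcal M(x),\ \|E\|\le\epsilon\}.$$

By (14), each of these matrices has an inverse of norm at most $2K$. Near the origin, $F=G$, so the elements of $\partial F(0)$ lie within $1/2$ of $I$. Thus, $F$ is regular.

Since $G$ is positively homogeneous, Euler's identity gives $Vx=G(x)$ for all $V\in\partial G(x)$. This shows that $F$ is semismooth at 0, and that a Newton step from the interior of $Q$ ends at 0. Outside $Q$, we have $\|F\|\ge\phi-\epsilon\ge9/10$.

*Step 4. Direction of an $\eta$-step.* Let $x\notin Q$, and let $s\ne0$ be an $\eta$-step from $x$ with matrix $V$. By Step 2, $V$ is a limit of Jacobians at points of $\Omega$. Pass to a subsequence along which $p$, $g$, $z$ converge and the sign in (16) is constant, and keep the same letters for the limits.

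Then $p,g\in H(x)$, and (12) and (13) remain valid. The right sides of (11) are subgradients of the convex functions $\phi$ and $q$ at $x$. Moreover,

$$V=\lambda M+E,\qquad M=I+up^T\pm az\nu^T\in\mathcal M(x),\qquad\|E\|\le\epsilon.$$

Put $v=Ms$. We have

$$\|\lambda^{-1}Vs-v\|\le\epsilon K\|v\|,\qquad\|\lambda^{-1}F(x)-x\|\le\epsilon\|x\|.$$

Multiplication by $\lambda^{-1}$ preserves angles. Therefore, (4) and (14) imply

$$|\langle e,v\rangle|\ge(\gamma-5\epsilon K)\|v\|\ge2\beta\|v\|.$$

Since $\nu$ is orthogonal to $u$ and $z$, it follows that

$$|\langle\nu,s\rangle|=|\langle\nu,v\rangle|\ge\beta\|v\|.$$

Set $\tau=\mp a\langle\nu,s\rangle$. Then $\tau\ne0$ and

$$s+\langle p,s\rangle u=\tau z+v,\qquad\|v\|\le\delta|\tau|/16. \tag{17}$$

Define

$$A=\langle e+\beta p,s\rangle,\qquad B=\langle e+\beta p-g,s\rangle.$$

Taking the inner product of (17) with $e$ and with $g$, and using (12) and (13), we obtain

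$$\frac{3\delta}{16}\le\frac A\tau\le\frac{5\delta}{16},\qquad\frac{15\delta}{32}\le\frac{\langle g,s\rangle}\tau\le2g_0.$$

Hence,

$$-2g_0\le B/\tau<0. \tag{18}$$

*Step 5. No step enters $Q$.* By convexity and (11),

$$\phi(x+s)\ge\phi(x)+\frac{\phi(x)}{\|x\|}A,\qquad q(x+s)\ge q(x)+\frac{q(x)}{\|x\|}B.$$

Suppose that $x+s\in Q$. Then $B<0$, so $\tau>0$ by (18). Since $q(x)\le\|x\|\le\phi(x)$, we get

$$q(x)-1\le|B|\le2g_0\tau,\qquad\phi(x+s)-\phi(x)\ge\frac{3\delta}{16}\tau\ge c\,(q(x)-1).$$

The point $x/q(x)$ lies in $Q$, at a distance of at most $\sqrt m\,(q(x)-1)$ from $x$. By (14) and (15),

$$\|P(x)\|<c\,(q(x)-1).$$

As $P$ vanishes on $Q$, we conclude that

$$\|F(x+s)\|=\phi(x+s)>\phi(x)+\|P(x)\|\ge\|F(x)\|.$$

This contradicts Definition 2.2, and (b) follows. □

## 5. Threshold for the Forcing Bound

The constants in our examples grow as $\eta\to1$. We next show that the growth in Theorem 3.1 has the least possible order. The proof uses the minimal-norm descent direction of Goldstein (Ref. 16).

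**Theorem 5.1.** Let $F$ be $(L,C)$-regular, and suppose that $LC\gamma<1$. From every $x^0\in D_F$, there is an $\eta$-sequence in $D_F$ which reaches the solution of (1) or converges to it. Its steps satisfy (2) with a constant $\eta_k<1$.

**Proof.** Assume that $F(x^0)\ne0$. Choose $C_1>C$ with $LC_1\gamma<1$, so that

$$\bar\eta=\sqrt{1-(LC_1)^{-2}}<\eta.$$

Let $X$ be the closed ball about $x^0$ of radius $2\|F(x^0)\|/[L(1-\eta)]$. By upper semicontinuity and compactness, there is $\delta>0$ with the following property. For each $x\in X$, some compact convex set $\mathcal V_x$ contains $\partial F(y)$ whenever $\|y-x\|\le\delta$, and all its elements satisfy $\|V\|\le L$ and $\|V^{-1}\|\le C_1$. Put

$$\alpha=\min\{1,\ \delta L/(2\|F(x^0)\|)\}.$$

Let $x\in X\cap D_F$, and let $f=F(x)$ satisfy $0<\|f\|\le\|F(x^0)\|$. Let $g$ be the element of least norm in $\{V^Tf:V\in\mathcal V_x\}$. Then

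$$\|f\|/C_1\le\|g\|\le L\|f\|,\qquad f^TVg\ge\|g\|^2\quad\text{for all }V\in\mathcal V_x.$$

Hence,

$$\|f-Vg/L^2\|^2\le\|f\|^2-\|g\|^2/L^2\le\bar\eta^2\|f\|^2.$$

By the Rademacher theorem, there is a vector $d$ within $(\eta-\bar\eta)\|f\|/L$ of $-g/L^2$ such that $x+\alpha d\in D_F$. It satisfies

$$\|d\|\le2\|f\|/L,\qquad\|f+Vd\|\le\eta\|f\|\quad\text{for all }V\in\mathcal V_x.$$

Since $\alpha\|d\|\le\delta$, (3) gives $F(x+\alpha d)=f+\alpha Vd$ for some $V\in\mathcal V_x$. Therefore, both $\|F(x+\alpha d)\|$ and $\|f+\alpha JF(x)d\|$ are at most

$$[1-\alpha(1-\eta)]\,\|f\|.$$

We have found an $\eta$-step satisfying (2) with $\eta_k=1-\alpha(1-\eta)$.

Now repeat the construction. The residuals decrease geometrically, and the step lengths sum to at most

$$\frac{2\alpha}L\|F(x^0)\|\sum_{k\ge0}[1-\alpha(1-\eta)]^k=\frac{2\|F(x^0)\|}{L(1-\eta)}.$$

Thus, the iterates remain in $X$, and they reach or converge to a zero of $F$. □

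Call $\eta$ adequate for $\kappa$ in dimension $n$ if, for every $(L,C)$-regular mapping on $R^n$ with $LC\le\kappa$ and every $x^0\in D_F$, some $\eta$-sequence from $x^0$ reaches or converges to the solution.

**Corollary 5.1.** Let $n\ge3$. Then $\eta$ is adequate for $\kappa$ if $\kappa\sqrt{1-\eta^2}<1$, and it is not adequate if $\kappa\sqrt{1-\eta^2}\ge21000$.

**Proof.** Apply Theorems 5.1 and 3.1. The open set $U$ contains points of $D_F$. □

Thus, $1-\eta$ must be of order $\kappa^{-2}$ or smaller, and this order suffices. We have not tried to optimize the constant.

## 6. Consequences for Implementations

Consider an implementation of Algorithm 5.2 of Ref. 4 which computes a direction with forcing term at most $\eta$ and then chooses a step length. By Remark 2.1, it need never break down when $\eta>0$. Nevertheless, in the examples of Theorems 3.1 and 4.1, every run from the stated starting points keeps its residual away from zero. By (2b), every such run has

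$$\sum_k(1-\eta_k)<\infty.$$

The divergence hypothesis in the global convergence theorem of Ref. 4 therefore cannot be secured by any line search of this kind. This is so although the generalized Jacobian is nonsingular everywhere and $F$ is semismooth at the solution. Random residuals of relative size at most $\eta$ do not help, because the conclusions hold for every realization.

To succeed on all regular Lipschitz mappings, a method must leave the framework of Definition 2.2. It may admit forcing terms arbitrarily close to 1 before damping, as Theorem 5.1 indicates. Our results also do not exclude methods which let the residual increase, use another merit function, or use matrices outside the weak Jacobian.

We have not determined whether a regular mapping in two variables can have a trap, whether Theorem 4.1 holds in odd dimensions, or the best constant in Corollary 5.1.

## References

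1. QI, L., and SUN, J., *A Nonsmooth Version of Newton's Method*, Mathematical Programming, Vol. 58, pp. 353–367, 1993.
2. QI, L., *Convergence Analysis of Some Algorithms for Solving Nonsmooth Equations*, Mathematics of Operations Research, Vol. 18, pp. 227–244, 1993.
3. MARTÍNEZ, J. M., and QI, L., *Inexact Newton Methods for Solving Nonsmooth Equations*, Journal of Computational and Applied Mathematics, Vol. 60, pp. 127–145, 1995.
4. XU, H., and GLOVER, B. M., *New Version of the Newton Method for Nonsmooth Equations*, Journal of Optimization Theory and Applications, Vol. 93, pp. 395–415, 1997.
5. EISENSTAT, S. C., and WALKER, H. F., *Globally Convergent Inexact Newton Methods*, SIAM Journal on Optimization, Vol. 4, pp. 393–422, 1994.
6. KUMMER, B., *Newton's Method for Nondifferentiable Functions*, Advances in Mathematical Optimization, Edited by J. Guddat et al., Akademie Verlag, Berlin, Germany, pp. 114–125, 1988.
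7. BYRD, R. H., MARAZZI, M., and NOCEDAL, J., *On the Convergence of Newton Iterations to Non-Stationary Points*, Mathematical Programming, Vol. 99, pp. 127–148, 2004.
8. WÄCHTER, A., and BIEGLER, L. T., *Failure of Global Convergence for a Class of Interior Point Methods for Nonlinear Programming*, Mathematical Programming, Vol. 88, pp. 565–574, 2000.
9. JARRE, F., and TOINT, P. L., *Simple Examples for the Failure of Newton's Method with Line Search for Strictly Convex Minimization*, Mathematical Programming, Vol. 158, pp. 23–34, 2016.
10. ASL, A., and OVERTON, M. L., *Analysis of the Gradient Method with an Armijo–Wolfe Line Search on a Class of Nonsmooth Convex Functions*, Optimization Methods and Software, Vol. 35, pp. 223–242, 2020.
11. DUSSAULT, J. P., FRAPPIER, M., and GILBERT, J. C., *A Lower Bound on the Iterative Complexity of the Harker and Pang Globalization Technique of the Newton-Min Algorithm for Solving the Linear Complementarity Problem*, EURO Journal on Computational Optimization, Vol. 7, pp. 359–380, 2019.
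12. RALPH, D., *Global Convergence of Damped Newton's Method for Nonsmooth Equations via the Path Search*, Mathematics of Operations Research, Vol. 19, pp. 352–389, 1994.
13. MÜLLER, S., *Variational Models for Microstructure and Phase Transitions*, Lecture Notes in Mathematics, Springer, Berlin, Germany, Vol. 1713, pp. 85–210, 1999.
14. CLARKE, F. H., *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York, New York, 1983.
15. POURCIAU, B. H., *Hadamard's Theorem for Locally Lipschitzian Maps*, Journal of Mathematical Analysis and Applications, Vol. 85, pp. 279–285, 1982.
16. GOLDSTEIN, A. A., *Optimization of Lipschitz Continuous Functions*, Mathematical Programming, Vol. 13, pp. 14–22, 1977.
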